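\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{parskip,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{open}{Open question}

\DeclareMathOperator{\real}{real}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\gap}{gap}
\newcommand{\K}{\mathrm{K}}
\newcommand{\dimfs}{\mathrm{dim}_{\mathrm{FS}}}
\newcommand{\Dimfs}{\mathrm{Dim}_{\mathrm{FS}}}
\newcommand{\dimh}{\mathrm{dim}_{\mathrm{H}}}
\newcommand{\dimp}{\mathrm{dim}_{\mathrm{P}}}
\newcommand{\lR}{\underline{R}}
\newcommand{\uR}{\overline{R}}

\begin{document}

\title{A finite-state point to set principle for almost bi-Lipschitz changes of coordinates}
\author{Claude}
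\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mayordomo proved that the Hausdorff dimension of a set $A\subseteq[0,1)$ is the minimum of its finite-state dimension relative to an arbitrary enumeration of a countable dense set. In her proof the enumeration is a universal oracle machine, which does all the decompression.

We show that an increasing, almost bi-Lipschitz change of coordinates is enough. In every base, each $A\subseteq[0,1)$ has such an image whose ordinary finite-state dimension and strong dimension equal the Hausdorff and packing dimensions of $A$. Over bi-Lipschitz maps both formulas hold with an infimum, which need not be attained. With distortion at most $D$, the worst-case error is $(1+o(1))\log\log D/\log D$ as $D\to\infty$.
\end{abstract}

\section{Introduction}

The point-to-set principle of Lutz and Lutz \cite{LuLu18} recovers the Hausdorff and packing dimensions of a set from the effective dimensions of its points, relative to a best possible oracle. It was extended to separable metric spaces in \cite{LLM23}. Miyabe \cite{Miy26}, following Ryabko \cite{Rya86}, has given a version for both dimensions in which the oracle is replaced by an arbitrary prefix-free naming of balls.

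Mayordomo \cite{May22} obtained a principle for finite-state dimension \cite{FSD}. Her oracles are the enumerations $f$ of countable dense subsets of $[0,1)$, and her theorem is
\[\dimh(A)=\min_f\dimfs^f(A)\qquad(A\subseteq[0,1)),\]
where in base 2 the values of $f$ may be required to be dyadic rationals. The minimizing $f$ is a universal oracle machine, and the finite-state transducer can be the identity. Normality relative to an enumeration has since been studied by Calvert et al.\ \cite{CGMTV} and by Pulari \cite{Pul26}. Pulari refuted the equidistribution criterion asked about in \cite{May22} for general $f$, and proved one for the class of finite-state coherent enumerations. That class leaves the dimension of every point unchanged, so it cannot support a point-to-set principle.

Here we prove the principle for enumerations that are just the usual base-$b$ one, read through an increasing homeomorphism of $[0,1]$. The inverse of the homeomorphism is Lipschitz, and the homeomorphism misses being Lipschitz by a factor that grows as slowly as we wish (Theorem~\ref{thm:main}). The decompression is now done by the transducers, which are explicit and do not depend on $A$. The same homeomorphism gives packing dimension. This implies the theorem of \cite{May22}, and the proof does not use \cite{LuLu18}.

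We then determine what bi-Lipschitz homeomorphisms $h$ of $[0,1]$ achieve. With no relativization on the right-hand side,
\[\dimh(A)=\inf_h\dimfs^b(h(A)),\qquad \dimp(A)=\inf_h\Dimfs^b(h(A)),\]
where $h$ is increasing. The infima need not be attained, so the slowly growing factor above is necessary. If the distortion of $h$ is at most $D$, the worst-case error is asymptotic to $\log\log D/\log D$ (Theorem~\ref{thm:sharp}).

On the geometric side, the closest results are the bi-Lipschitz embeddings of Ahlfors regular sets by Mattila and Saaranen \cite{MaSa09}; our sets are arbitrary. We cannot ask for $h$ to be a $C^1$ diffeomorphism, since by Hochman and Shmerkin \cite[Theorem 1.4]{HoSh15} every such image of the middle-third Cantor set contains 2-normal numbers.

\section{Preliminaries}

Fix an integer $b\ge2$ and let $\Sigma=\{0,\dots,b-1\}$. \emph{All logarithms are in base $b$.} For $w=w_1\cdots w_n\in\Sigma^*$ put $\real(w)=\sum_iw_ib^{-i}$. We write $|\cdot|$ for the length of a string or an interval. Sets $A\subseteq[0,1)$ are nonempty and otherwise arbitrary. For Hausdorff and packing dimension see \cite{Fal14}. We use that $\dimp(A)$ is the infimum of those $s$ for which $A$ is a countable union of sets of upper box dimension less than $s$.

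A \emph{finite-state transducer} (FST) $T$ has a finite set of states, one of them initial. On reading a symbol of $\Sigma$ it outputs a string in $\Sigma^*$ and changes state, both as functions of the symbol and the current state. Its total output on input $\pi$ is $T(\pi)$, and $\K^T(w)=\min\{|\pi|:T(\pi)=w\}$, with $\min\emptyset=\infty$. Given a finite prefix-free set of nonempty codewords, each with an assigned output, there is an FST that decodes concatenations of codewords. Its states are the proper prefixes of the codewords.

We recall the definitions of \cite{May22}. A \emph{separator} is a countable dense subset of $[0,1)$. A \emph{separator enumerator} (SE) is a map $f:\Sigma^*\to[0,1)$ whose image is a separator. For $x\in[0,1)$ let
\[\K^{T,f}_\delta(x)=\min\{\K^T(w):|f(w)-x|<\delta\}.\]
Let $\lR^{T,f}(x)$ and $\uR^{T,f}(x)$ be the lower and upper limits of $\K^{T,f}_\delta(x)/\log(1/\delta)$ as $\delta\to0$. Then
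\[\dimfs^f(x)=\inf_T\lR^{T,f}(x),\qquad \dimfs^f(A)=\inf_T\sup_{x\in A}\lR^{T,f}(x),\]
and $x$ is \emph{$f$-normal} if $\dimfs^f(x)=1$. In the spirit of \cite{AHLM07}, the \emph{strong} dimensions $\Dimfs^f$ are defined with $\uR$ in place of $\lR$. For $f=\real$ we write $\dimfs^b$ and $\Dimfs^b$. By \cite{May22}, which builds on \cite{DoMo06}, $\dimfs^b$ is the usual finite-state dimension of base-$b$ expansions, and $\dimfs^b(x)=1$ exactly when $x$ is $b$-normal.

A finite Borel measure on an interval is \emph{diffuse} if it has no atoms and gives positive mass to each nondegenerate subinterval. Write $\mu(x,r)=\mu([x-r,x+r])$, and let $\underline d_\mu(x)$ and $\overline d_\mu(x)$ be the lower and upper limits of $\log\mu(x,r)/\log r$ as $r\to0$. By monotonicity, all the above limits can be computed along any sequence $\delta_i\downarrow0$ with $\log\delta_{i+1}/\log\delta_i\to1$.

The next two lemmas are standard. The second is a form of the duality between dimensions of sets and of measures, see \cite{Cut95}.

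\begin{lemma}\label{lem:easy}
For every SE $f$ and every $A\subseteq[0,1)$,
\[\dimh(A)\le\sup_{x\in A}\dimfs^f(x)\le\dimfs^f(A),\]
and the same holds for $\dimp$ and $\Dimfs^f$.
\end{lemma}

\begin{proof}
The second inequality is immediate. For the first, the set $E_{T,n}=\{x:\K^{T,f}_{b^{-n}}(x)\le sn\}$ is covered by at most $2b^{sn}$ intervals of length $2b^{-n}$. So $\limsup_nE_{T,n}$ has Hausdorff dimension at most $s$, and $\bigcap_{n\ge n_0}E_{T,n}$ has upper box dimension at most $s$. The countably many sets of the first kind cover $\{x:\dimfs^f(x)<s\}$, and those of the second kind cover $\{x:\Dimfs^f(x)<s\}$.
\end{proof}

\begin{lemma}\label{lem:measure}
For every $A\subseteq[0,1)$ there is a diffuse probability measure $\mu$ on $[0,1]$ with $\underline d_\mu(x)\le\dimh(A)$ and $\overline d_\mu(x)\le\dimp(A)$ for all $x\in A$.
\end{lemma}

\begin{proof}
Let $s>\dimh(A)$ be rational. For each $j\ge1$ cover $A$ by nondegenerate intervals $U\subseteq[0,1]$ with $\sum|U|^s<2^{-j}$. Spread mass $|U|^s$ uniformly on each $U$ of each cover. The resulting finite measure has $\underline d\le s$ on $A$.

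Let $s>\dimp(A)$ be rational, and write $A$ as a countable union of sets $A'$ of upper box dimension less than $s$. Given $A'$, for each $n$ spread mass $2^{-ns}$ uniformly on each dyadic subinterval of $[0,1]$ of length $2^{-n}$ that meets $A'$. The resulting finite measure has $\overline d\le s$ on $A'$.

Normalize these countably many measures and take a convex combination, with positive coefficients, of all of them and Lebesgue measure.
\end{proof}

\section{A change of coordinates adapted to a measure}

\begin{definition}
A \emph{chart} is an increasing homeomorphism $g$ of $[0,1]$. Its SE is $f_g=g\circ\real$, and in superscripts we write $g$ for $f_g$. Its \emph{distortion} is $\Delta(g)=\Lip(g)\Lip(g^{-1})\in[1,\infty]$, where $\Lip$ denotes the least Lipschitz constant. A chart $g$ is \emph{tame} if $g^{-1}$ is Lipschitz and $g$ is H\"older of every exponent less than 1.
\end{definition}

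Relativizing to a tame chart amounts to moving the set.

\begin{observation}\label{obs:tame}
If $g$ is tame, then $\dimfs^g(x)=\dimfs^b(g^{-1}(x))$ and $\dimfs^g(A)=\dimfs^b(g^{-1}(A))$. The same holds for $\Dimfs$.
\end{observation}

\begin{proof}
Let $y=g^{-1}(x)$ and $0<\alpha<1$. For some $C$ and all $T,\delta$ we have $\K^{T,\real}_{C\delta}(y)\le\K^{T,g}_\delta(x)$ and $\K^{T,g}_{C\delta^\alpha}(x)\le\K^{T,\real}_\delta(y)$. Letting $\alpha\to1$ gives $\lR^{T,g}(x)=\lR^{T,\real}(y)$, and likewise for $\uR$.
\end{proof}

We will build a chart by cutting intervals repeatedly into $b^k$ cells, one for each block of $k$ digits. A cell of large mass must receive a block that is cheap for a transducer chosen in advance. The difficulty is to achieve this while keeping the cells in order and without letting the distortion accumulate.

For $k\ge6$ put
\[B=b^k,\qquad H=H_k=bk,\qquad L=L_k=10HB.\]
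Note that $B\ge4H+1$, and so $L\ge16H^2$. Given a diffuse measure $\mu$ and $H\le t\le2H$, define two additive functions of a compact interval $J$, both continuous in its endpoints:
\[F_t(J)=|J|-t\mu(J),\qquad G_t(J)=\frac{|J|}{L}+\frac{t}{4H}\,\mu(J).\]

\begin{definition}
$J=[x,y]$ is \emph{$(n,t)$-balanced} if $G_t(J)\le n\le F_t(J)$. It is \emph{$t$-left-clear} if $F_t[x,z]\ge0$ for all $z\in J$, and \emph{$t$-right-clear} if $F_t[z,y]\ge0$ for all $z\in J$.
\end{definition}

A $(0,t)$-balanced interval is a point. Clearness persists when $t$ decreases. Left-clearness passes to initial subintervals and right-clearness to final ones.

The following lemma cuts out one cell. Its use of first passage points comes from F.~Riesz's rising sun lemma.

\begin{lemma}\label{lem:split}
Let $H+1\le t\le2H$ and $n=n_1+1+n_2\le B$, with integers $n_1,n_2\ge0$. Let $I=[x,y]$ be $(n,t)$-balanced, and assume that either
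\begin{itemize}
\item[(a)] $I$ is $t$-left-clear and $t$-right-clear, or
\item[(b)] $n\ge4H$ and $n_1n_2=0$.
\end{itemize}
Then there are $p<q$ in $I$ such that
\begin{itemize}
\item[(i)] $[x,p]$ is $(n_1,t-1)$-balanced and $(t-1)$-right-clear,
\item[(ii)] $[q,y]$ is $(n_2,t-1)$-balanced and $(t-1)$-left-clear,
\item[(iii)] $W=[p,q]$ satisfies
$\displaystyle\frac{|W|}{L}+\frac{\mu(W)}{8(n+H)}\le1\le|W|-H\mu(W)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $F=F_{t-1}$ and $G=G_{t-1}$. Since $I$ is balanced,
\begin{equation}\label{eq:slack}
F(I)\ge n,\qquad G(I)\le n-\frac{\mu(I)}{4H},\qquad t\mu(I)\le4Hn.
\end{equation}
Let $Z$ be the set of pairs $p\le q$ in $I$ that satisfy (i), (ii) and $F[p,q]\ge1$. These are closed conditions, so $Z$ is compact.

We first show that $Z\ne\emptyset$. Let $p_0$ be the least point with $F[x,p_0]=n_1$ and $q_0$ the greatest point with $F[q_0,y]=n_2$. As $F[x,q_0]\ge n_1+1$, we have $p_0<q_0$ and $F[p_0,q_0]\ge1$. The interval $J=[x,p_0]$ is $(t-1)$-right-clear by the choice of $p_0$, and $|J|=n_1+(t-1)\mu(J)$. For (i) it remains to check $G(J)\le n_1$.

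In case (a), $0\le F_t(J)=n_1-\mu(J)$. Hence $|J|\le2Hn_1$ and $G(J)\le2Hn_1/L+n_1/2\le n_1$. In case (b), either $n_1=0$ and $J$ is a point, or $n_1=n-1$. In the latter case \eqref{eq:slack} gives $|J|\le5Hn\le L$ and
\[\frac{t-1}{4H}\,\mu(J)\le n-\frac nt\le n-2,\]
so $G(J)\le n-1$. Condition (ii) for $q_0$ is symmetric. Thus $(p_0,q_0)\in Z$.

Now choose $(p,q)\in Z$ with $q-p$ least, and let $W=[p,q]$. The right inequality of (iii) follows from $F(W)\ge1$ and $t-1\ge H$. If $F(W)=1$, then \eqref{eq:slack} gives $|W|\le1+4Hn\le L/2$ and $\mu(W)\le4n$, and the left inequality follows too.

Suppose that $F(W)>1$, and take $0<\varepsilon<\min\{1,F(W)-1\}$. Let $p'$ be the least point of $W$ with $F[p,p']=\varepsilon$, and $q'$ the greatest point of $W$ with $F[q',q]=\varepsilon$. Since $F[p,q']>1>\varepsilon$, we have $p<p'<q'<q$. The interval $[x,p']$ is $(t-1)$-right-clear, $F[x,p']\ge n_1$ and $F[p',q]\ge1$. But $(p',q)\notin Z$ by minimality, so $G[x,p']>n_1$. Symmetrically $G[q',y]>n_2$. By \eqref{eq:slack},
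\[\frac{q'-p'}{L}\le G[p',q']<1-\frac{\mu(W)}{4H}.\]
By the choice of $p'$ and $q'$ we also have $(p'-p)+(q-q')\le2\varepsilon+2H\mu(W)$. Combining the two bounds and letting $\varepsilon\to0$,
\[\frac{|W|}{L}\le1-\frac{\mu(W)}{4H}+\frac{2H\mu(W)}{L}\le1-\frac{\mu(W)}{8H}.\qedhere\]
\end{proof}

We apply the lemma along a fixed search tree. This resembles the classical constructions of alphabetic codes and nearly optimal search trees \cite{GiMo59,Meh75}, except that there the tree is fitted to the measure.

Identify $\Sigma^k$ with $\{0,\dots,B-1\}$ by base-$b$ notation. Let $v(0)=v(B-1)=k$, and for any other $a$ let $v(a)$ be the number of trailing zeros of $a$. Thus the last $v(a)$ digits of $a$ are always equal.

A \emph{range} is a nonempty set of consecutive integers. The \emph{pivot} of $\{0,\dots,B-1\}$ is $0$, the pivot of $\{1,\dots,B-1\}$ is $B-1$, and the pivot of a range inside $\{1,\dots,B-2\}$ is its least element with maximal $v$. Start from $\{0,\dots,B-1\}$, delete the pivot, and repeat on the at most two ranges that remain. Each $a$ is the pivot of exactly one range in this process. Let $n(a)$ be the size of that range, and put
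\[\omega_k(a)=8(n(a)+H).\]

For $0<a<B-1$, the range with pivot $a$ contains no multiple of $b^{v(a)+1}$. So it has fewer than $b^{v(a)+1}$ elements, of which at most $b-1$ are multiples of $b^{v(a)}$. Consequently, along a chain of nested ranges after the first two, each value $0,\dots,k-1$ of $v$ is taken by at most $b-1$ pivots. Every chain therefore has at most $2+(b-1)k\le H$ members, and $\sum_an(a)\le HB$. It follows that
\begin{equation}\label{eq:weights}
\sum_{a\in\Sigma^k}\omega_k(a)\le16HB,\qquad \omega_k(a)\le16H\,b^{v(a)}.
\end{equation}

\begin{definition}
A compact interval $I$ with a diffuse measure $\mu$ is \emph{$(k,r)$-admissible} if
\[\frac{|I|}{L_k}+\frac{\mu(I)}2<r<|I|-2H_k\,\mu(I).\]
\end{definition}

\begin{lemma}\label{lem:partition}
Let $k\ge6$, let $(I,\mu)$ be $(k,r)$-admissible, and let $S$ be dense in $I$. Then $I$ can be cut at points of $S$ into intervals $I_0,\dots,I_{B-1}$, listed from left to right, such that each $(I_a,\mu/\omega_k(a))$ is both $(k,r/B)$-admissible and $(k+1,r/B)$-admissible.
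\end{lemma}

\begin{proof}
Multiplying lengths and masses by $B/r$, we may assume $r=B$. Then $I$ is $(B,2H)$-balanced. Assign it to the range $\{0,\dots,B-1\}$.

Suppose that a range of size $n$ has been assigned an $(n,t)$-balanced interval, and that its pivot $a$ has $n_1$ elements to its left and $n_2$ to its right. Apply Lemma~\ref{lem:split}, put $I_a=W$, and assign the two remaining intervals, with parameter $t-1$, to the two remaining ranges. If a side has no elements, its interval is a point.

We check the hypotheses of that lemma. Chains have at most $H$ members, so always $t\ge H+1$. The first two applications have $n=B$ and $n=B-1$, and fall under (b). After the first, the remaining interval is left-clear, and after the second it is clear on both sides. By (i), (ii) and inheritance, all later intervals are clear on both sides for their parameter, so (a) applies.

This cuts $I$ into $B$ cells in the right order, and by (iii)
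\[\frac{|I_a|}{L_k}+\frac{\mu(I_a)}{\omega_k(a)}\le1\le|I_a|-H_k\,\mu(I_a).\]
We have $\mu(I_a)>0$, $L_{k+1}\ge L_k$ and $2H_{k+1}/\omega_k(a)<H_k$. Hence $(I_a,\mu/\omega_k(a))$ is $(k,1)$-admissible and $(k+1,1)$-admissible. These are finitely many strict inequalities, continuous in the cut points, so we can move the cut points into $S$.
\end{proof}

Since the cells are again admissible, we can iterate.

\begin{theorem}\label{thm:chart}
Let $\mu$ be a diffuse probability measure on $[0,1]$ and $S$ a separator containing $0$. Let $k_1\ge6$, $k_{i+1}\in\{k_i,k_i+1\}$ and $N_i=k_1+\dots+k_i$. There is a chart $g$, with $f_g$ taking values in $S$, that has the following properties.
\begin{enumerate}
\item For $i\ge1$ and $u\in\Sigma^{N_i}$, the interval $I_u=g([\real(u),\real(u)+b^{-N_i}])$ satisfies
$\frac12b^{-N_i}\le|I_u|\le\frac12L_{k_i}b^{-N_i}$. Moreover $\Lip(g^{-1})\le2$.
\item Suppose that an FST $T$ and $\eta\ge0$ satisfy, uniformly in $a_j\in\Sigma^{k_j}$,
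\begin{equation}\label{eq:code}
\K^T(a_1\cdots a_i)\le\sum_{j=1}^i\bigl(k_j-\log\omega_{k_j}(a_j)\bigr)+\eta N_i+o(N_i).
\end{equation}
Then $\lR^{T,g}(x)\le\underline d_\mu(x)+\eta$ and $\uR^{T,g}(x)\le\overline d_\mu(x)+\eta$ for every $x\in[0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $c=1/(8H_{k_1})$ the pair $([0,1],c\mu)$ is $(k_1,1/2)$-admissible. Repeated use of Lemma~\ref{lem:partition} gives nested partitions of $[0,1]$ into intervals $I_u$, $u=a_1\cdots a_i$, arranged in lexicographic order and with left endpoints in $S$. The pair $(I_u,c\mu/\prod_j\omega_{k_j}(a_j))$ is $(k_i,b^{-N_i}/2)$-admissible. This gives the stated bounds on $|I_u|$, and also
\begin{equation}\label{eq:mass}
\mu(I_u)\le c^{-1}\prod_{j=1}^i\omega_{k_j}(a_j)\,b^{-k_j}.
\end{equation}

Put $\delta_i=L_{k_i}b^{-N_i}$. For $i\ge j$ we have $N_i\ge j(k_{i+1}-j)$, so $k_{i+1}=o(N_i)$. Hence $\log(1/\delta_i)\sim N_i\sim N_{i+1}$, and the mesh of the partitions tends to $0$. The map $\real(u)\mapsto\min I_u$ is therefore well defined and strictly increasing, with dense domain and dense image. It extends to a chart $g$. Adding the lower bounds over consecutive intervals and using continuity gives $\Lip(g^{-1})\le2$. This proves 1.

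For 2, fix $x$ and $i$. The interval of radius $b^{-N_i}/4$ about $x$ meets at most three of the $I_u$ with $|u|=N_i$. One of them has $\mu(I_u)\ge\mu(x,b^{-N_i}/4)/3$, and this $u$ satisfies $|f_g(u)-x|<\delta_i$. By \eqref{eq:code} and \eqref{eq:mass},
\[\K^{T,g}_{\delta_i}(x)\le\K^T(u)\le-\log\mu(x,b^{-N_i}/4)+\eta N_i+o(N_i).\]
Divide by $N_i$ and take lower and upper limits.
\end{proof}

\section{Point to set principle for tame charts}

We now prove the main theorem by letting the block length grow slowly.

\begin{theorem}\label{thm:main}
Let $A\subseteq[0,1)$, let $S$ be a separator containing $0$, and let $\psi:(0,1]\to[1,\infty)$ satisfy $\psi(r)\to\infty$ as $r\to0$. There is a tame chart $g$, with $f_g$ taking values in $S$, such that
\begin{equation}\label{eq:modulus}
\frac r2\le|g(y)-g(y')|\le Cr\,\psi(r)\qquad\text{whenever }r=|y-y'|>0,
\end{equation}
where $C$ depends only on $b$, and
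\begin{align*}
\dimh(A)&=\sup_{x\in A}\dimfs^g(x)=\dimfs^g(A)=\dimfs^b(g^{-1}(A)),\\
\dimp(A)&=\sup_{x\in A}\Dimfs^g(x)=\Dimfs^g(A)=\Dimfs^b(g^{-1}(A)).
\end{align*}
In particular $\dimh(A)=\min_g\dimfs^g(A)$ and $\dimp(A)=\min_g\Dimfs^g(A)$, where $g$ ranges over tame charts.
\end{theorem}

\begin{proof}
Decreasing $\psi$, we may assume $\psi(r)\le1+\log(1/r)$. Then \eqref{eq:modulus} implies tameness. Let $N_0=0$ and $k_1=6$. Put $k_{i+1}=k_i+1$ if $L_{k_i+1}\le\psi(r)$ for all $r\le b^{-N_i}$, and $k_{i+1}=k_i$ otherwise. Then $k_i\to\infty$, and $L_{k_i}\le L_6\psi(r)$ for all $r\le b^{-N_{i-1}}$. Take $\mu$ from Lemma~\ref{lem:measure} and $g$ from Theorem~\ref{thm:chart}.

The lower bound in \eqref{eq:modulus} is $\Lip(g^{-1})\le2$. For the upper bound choose $i$ with $b^{-N_i}<r\le b^{-N_{i-1}}$. An interval of length $r$ is covered by at most $3rb^{N_i}$ base-$b$ intervals of length $b^{-N_i}$. Its image thus has length at most $\frac32L_{k_i}r\le\frac32L_6\,r\psi(r)$.

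For $m\ge1$ let $T_m$ decode the prefix-free code
\[00z\mapsto z\quad(z\in\Sigma^m),\qquad 01c\mapsto c^m,\qquad 1c\mapsto c\quad(c\in\Sigma).\]
Encode the first $k-v(a)$ digits of $a\in\Sigma^k$ with the first rule and the last $v(a)$ digits with the second. Use the third rule for the fewer than $m$ digits left over in each part. By \eqref{eq:weights} the total length is at most
\[k-v(a)+\frac{3k}m+4m\le k-\log\omega_k(a)+\frac{3k}m+4m+\log(16bk).\]
Since $k_j\to\infty$, we have $\sum_{j\le i}(4m+\log(16bk_j))=o(N_i)$. So $T_m$ satisfies \eqref{eq:code} with $\eta=3/m$, and for all $x\in A$,
\[\lR^{T_m,g}(x)\le\dimh(A)+3/m,\qquad \uR^{T_m,g}(x)\le\dimp(A)+3/m.\]
Hence $\dimfs^g(A)\le\dimh(A)$ and $\Dimfs^g(A)\le\dimp(A)$. Lemma~\ref{lem:easy} and Observation~\ref{obs:tame} complete the proof.
\end{proof}

Together with Lemma~\ref{lem:easy}, this gives both forms of the theorem of \cite{May22}; for the dyadic form take $b=2$ and let $S$ be the dyadic rationals in $[0,1)$.

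Tame charts also retain an equidistribution criterion for normality. It concerns a different sequence from the one ruled out in \cite{Pul26}.

\begin{corollary}
Let $g$ be a tame chart. Then $x\in[0,1)$ is $f_g$-normal if and only if $(b^ng^{-1}(x))_n$ is equidistributed modulo $1$.
\end{corollary}

\begin{proof}
By Observation~\ref{obs:tame}, $x$ is $f_g$-normal exactly when $y=g^{-1}(x)$ is $b$-normal. By Wall's theorem \cite{Wal49}, this is equivalent to the equidistribution of $(b^ny)_n$.
\end{proof}

\section{The sharp error for bi-Lipschitz charts}

A constant block length gives a bi-Lipschitz chart, and a single transducer for all sets.

\begin{theorem}\label{thm:upper}
For each $k\ge6$ there is an FST $T$ with the following property. For every $A\subseteq[0,1)$ there is a chart $g$ with $\Delta(g)\le10kb^{k+1}$ such that, for all $x\in A$,
\[\lR^{T,g}(x)\le\dimh(A)+\frac{\log k+6}{k},\qquad \uR^{T,g}(x)\le\dimp(A)+\frac{\log k+6}{k}.\]
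\end{theorem}

\begin{proof}
By \eqref{eq:weights} and Kraft's inequality, $\Sigma^k$ has a prefix-free code over $\Sigma$ in which the codeword of $a$ has length
\[\lceil\log(16HB/\omega_k(a))\rceil\le k-\log\omega_k(a)+\log k+6.\]
Its decoder $T$ satisfies \eqref{eq:code} for $k_i=k$ and $\eta=(\log k+6)/k$. Apply Theorem~\ref{thm:chart} to the measure of Lemma~\ref{lem:measure}. Adding the upper bounds on $|I_u|$ over consecutive intervals gives $\Lip(g)\le L_k/2$, so $\Delta(g)\le L_k=10kb^{k+1}$.
\end{proof}

We next show that this error is asymptotically optimal. The idea is that a chart of bounded distortion cannot change the number of well separated pieces of a set. If that number varies unpredictably with the scale, a transducer has to pay for learning it.

We need a tree form of Carleman's inequality. That inequality \cite[Theorem 334]{HLP} states that $\sum_n(x_1\cdots x_n)^{1/n}\le\mathrm e\sum_nx_n$ for $x_n\ge0$.

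\begin{definition}
Let $E$ be a finite alphabet with at least $b^m$ symbols, and let $\mathbf j=(j_1,\dots,j_N)\in\{1,\dots,m\}^N$. A \emph{$\mathbf j$-tree} is a nonempty $V\subseteq E^N$ in whose tree of prefixes each node of length $t-1$ has exactly $b^{j_t}$ children, for $1\le t\le N$. For $\phi:E^N\to(0,\infty)$ let
\[\Gamma_{\mathbf j}(\phi)=\max_{V\text{ a }\mathbf j\text{-tree}}\ \#V\cdot\Bigl(\prod_{\mathbf d\in V}\phi(\mathbf d)\Bigr)^{1/\#V}.\]
\end{definition}

\begin{lemma}\label{lem:carleman}
$\sum_{\mathbf j}\Gamma_{\mathbf j}(\phi)\le6^N\sum_{\mathbf d\in E^N}\phi(\mathbf d)$.
\end{lemma}

\begin{proof}
For $N=1$ let $\gamma_n$ be the geometric mean of the $n$ largest values of $\phi$. It is nonincreasing in $n$, so
\[\Gamma_j(\phi)=b^j\gamma_{b^j}\le2\sum_{b^{j-1}<n\le b^j}\gamma_n.\]
Sum over $j$ and use Carleman's inequality and $2\mathrm e<6$.

For $N>1$ write $\mathbf j=(j,\mathbf j')$. The subtrees below different first symbols are chosen independently, so $\Gamma_{\mathbf j}(\phi)=\Gamma_j\bigl(d\mapsto\Gamma_{\mathbf j'}(\phi(d,\cdot))\bigr)$. The sum over $j$ is at most $6\sum_d\Gamma_{\mathbf j'}(\phi(d,\cdot))$. Now sum over $\mathbf j'$ and use induction.
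\end{proof}

\begin{theorem}\label{thm:lower}
For all integers $\ell>m\ge2$ there is a compact set $A_{m,\ell}\subseteq[0,1)$, of Hausdorff and packing dimension $s=(m+1)/(2\ell)$, with the following property. For every chart $g$ with $\Delta(g)\le b^{\ell-m-1}$, some $x\in A_{m,\ell}$ has
\[\dimfs^g(x)\ge s+\frac{\log(m/12)}{\ell}.\]
\end{theorem}

\begin{proof}
Fix a sequence $(j_i)_{i\ge1}$ in $\{1,\dots,m\}$ such that, for every $N$, each word of length $N$ has frequency $m^{-N}$ among the blocks $(j_{(n-1)N+1},\dots,j_{nN})$, $n\ge1$. Almost every sequence will do. Let
\[A=A_{m,\ell}=\Bigl\{\sum_{i\ge1}c_i\,b^{-(i-1)\ell-j_i}:c_i\in\{0,\dots,b^{j_i}-1\}\Bigr\}.\]
Thus the digits are free on a set of positions of density $s$, and are zero elsewhere. Counting prefixes shows that $A$ has upper box dimension $s$. Choose the $c_i$ independently and uniformly. The mass distribution principle for the law of the resulting point gives $\dimh(A)\ge s$. So both dimensions equal $s$. Given $g$, we show that this random point almost surely satisfies the conclusion.

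\emph{Labels.} Put $P=b^\ell$, $h=g^{-1}$, $\beta=\Lip(h)\ge1$, $\sigma=\lceil\log\beta\rceil$ and $\varepsilon_i=b^\sigma P^{-i}$. For a node $u=(c_1,\dots,c_i)$ let $x_u\in A$ be the corresponding partial sum, and put $z(u)=\lfloor h(x_u)/\varepsilon_i\rfloor$. If $x\in A$ extends $u$, then $0\le x-x_u<P^{-i}$, so
\begin{equation}\label{eq:near}
0\le h(x)/\varepsilon_i-z(u)<2.
\end{equation}
Give each child $u'$ of $u$ the label $z(u')-Pz(u)$. By \eqref{eq:near} with $x=x_{u'}$, it lies in $E=\{0,\dots,2P-1\}$. Distinct siblings $u',u''$ of length $i$ have $|x_{u'}-x_{u''}|\ge b^{\ell-m}P^{-i}$. Hence
\[|h(x_{u'})-h(x_{u''})|\ge\frac{\beta}{\Delta(g)}\,b^{\ell-m}P^{-i}\ge\varepsilon_i,\]
and their labels differ. We write $d_1,d_2,\dots$ for the labels along $x\in A$.

\emph{Costs.} Fix an FST $T$ and $N\ge1$ with $M=N\ell\ge\sigma$. Put $\kappa(0^M)=0$. For any other $a\in\Sigma^M$, let $\kappa(a)$ be the least length of an input on which $T$, started in some state, outputs a string containing $a$ as a contiguous substring. If that length exceeds $M$ or does not exist, put $\kappa(a)=M$. A string with $0<\kappa(a)=t<M$ is determined by a state, an input of length $t$ and a position in the output. Therefore
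\[\sum_{a\in\Sigma^M}b^{-\kappa(a)}\le C_TM^2,\]
where $C_T$ does not depend on $M$.

For $\mathbf d\in E^N$ and $\theta\in\{-1,0,1,2\}$, let $a(\mathbf d,\theta)\in\Sigma^M$ represent the residue of $\theta+\sum_{t=1}^N\mathbf d_tP^{N-t}$ modulo $P^N$. Put
\[\phi(\mathbf d)=\max_\theta b^{-\kappa(a(\mathbf d,\theta))}.\]
For fixed $\theta$ each residue comes from exactly $2^N$ vectors, as there are two choices for each of $\mathbf d_N,\dots,\mathbf d_1$ in turn. So
\begin{equation}\label{eq:phi}
\sum_{\mathbf d}\phi(\mathbf d)\le4\cdot2^NC_TM^2.
\end{equation}
Finally let $Y_n(x)=-\log\phi(d_{(n-1)N+1},\dots,d_{nN})\in[0,M]$.

\begin{claim}\label{cl:cost}
For all $x\in A$ and $r\ge1$, $\ \K^{T,g}_{b^{-rM}}(x)\ge\sum_{n=1}^rY_n(x)-r-2M$.
\end{claim}

To see this, let $T(\pi)=w$ with $|f_g(w)-x|<b^{-rM}$, and put $y=\real(w)$. Then $|y-h(x)|<\varepsilon_{rN}$. For $2\le n\le r$ let $a_n$ be the block of $w0^\infty$ in positions $(n-1)M-\sigma+1,\dots,nM-\sigma$. It represents $\lfloor y/\varepsilon_{nN}\rfloor$ modulo $P^N$. Let $u$ be the node of length $nN$ along $x$. By \eqref{eq:near}, $\lfloor y/\varepsilon_{nN}\rfloor=z(u)+\theta$ for some $\theta\in\{-1,0,1,2\}$. By the definition of the labels,
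\[z(u)\equiv\sum_{t=1}^Nd_{(n-1)N+t}P^{N-t}\pmod{P^N}.\]
Hence $\kappa(a_n)\ge Y_n(x)$.

Each block $a_n$ that lies within $w$ is produced by a segment of $\pi$, and the segments for consecutive blocks overlap in at most one symbol. At most one block crosses the end of $w$, and the later ones equal $0^M$. So $\sum_{n=2}^r\kappa(a_n)\le|\pi|+r+M$. As $Y_1\le M$, the claim follows.

\emph{Averaging.} Let $\mathbf j=(j_{(n-1)N+1},\dots,j_{nN})$, and write $\|\mathbf j\|$ for the sum of its entries. Siblings have distinct labels. So, given $c_1,\dots,c_{(n-1)N}$, the next $N$ labels are uniformly distributed on a $\mathbf j$-tree, which has $b^{\|\mathbf j\|}$ elements. Thus
\[\mathbb E[Y_n\mid c_1,\dots,c_{(n-1)N}]\ge\|\mathbf j\|-\log\Gamma_{\mathbf j}(\phi).\]
The variable $Y_n$ is bounded and depends only on $c_1,\dots,c_{nN}$. By the strong law for bounded martingale differences and the choice of $(j_i)$, almost surely
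\begin{align*}
\liminf_r\frac1r\sum_{n=1}^rY_n
&\ge m^{-N}\sum_{\mathbf j}\bigl(\|\mathbf j\|-\log\Gamma_{\mathbf j}(\phi)\bigr)\\
&\ge\frac{N(m+1)}2-\log\Bigl(m^{-N}\sum_{\mathbf j}\Gamma_{\mathbf j}(\phi)\Bigr)\\
&\ge\frac{N(m+1)}2+N\log\frac m{12}-\log(4C_TM^2).
\end{align*}
The second step is Jensen's inequality, and the third uses Lemma~\ref{lem:carleman} and \eqref{eq:phi}. By Claim~\ref{cl:cost}, almost surely
\[\lR^{T,g}(x)\ge s+\frac{\log(m/12)}{\ell}-\frac{1+\log(4C_TM^2)}{M}.\]
There are countably many pairs $(T,N)$, so almost every $x$ satisfies all these inequalities. Let $N\to\infty$ for each $T$.
\end{proof}

\begin{definition}
For $D\ge1$ the \emph{error at distortion $D$} is
\[\gap(D)=\sup_{A\subseteq[0,1)}\ \inf_{\Delta(g)\le D}\bigl(\dimfs^g(A)-\dimh(A)\bigr).\]
\end{definition}

\begin{theorem}\label{thm:sharp}
There is a constant $c$, depending only on $b$, such that for all sufficiently large $D$,
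\[\frac{\log\log D-\log\log\log D-c}{\log D}\le\gap(D)\le\frac{\log\log D+c}{\log D}.\]
The same bounds hold for $\Dimfs^g$ and $\dimp$. In both cases they also hold if the finite-state dimension of $A$ is replaced by the supremum of those of its points.
\end{theorem}

\begin{proof}
For the upper bounds, use Theorem~\ref{thm:upper} with the largest $k$ such that $10kb^{k+1}\le D$. This $k$ equals $\log D-\log\log D+O(1)$.

For the lower bounds, use Theorem~\ref{thm:lower} with $n=\lceil\log D\rceil$, $m=\lfloor n/\log n\rfloor$ and $\ell=n+m+1$. Then $D\le b^{\ell-m-1}$ and
\[\frac{\log(m/12)}{\ell}=\frac{\log n-\log\log n+O(1)}{n\,(1+O(1/\log n))}=\frac{\log n-\log\log n+O(1)}{n}.\]
This covers all four versions, because $\Dimfs^g\ge\dimfs^g$ and the two classical dimensions of $A_{m,\ell}$ agree.
\end{proof}

\begin{corollary}\label{cor:inf}
For every $A\subseteq[0,1)$,
\[\dimh(A)=\inf_h\dimfs^b(h(A)),\qquad \dimp(A)=\inf_h\Dimfs^b(h(A)),\]
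where $h$ ranges over the bi-Lipschitz charts. There is an $F_\sigma$ set for which neither infimum is attained. In particular Theorem~\ref{thm:main} fails for bounded $\psi$.
\end{corollary}

\begin{proof}
The formulas follow from Theorem~\ref{thm:upper}, Lemma~\ref{lem:easy} and Observation~\ref{obs:tame}, with $h=g^{-1}$. The set $\bigcup_{m\ge13}A_{m,2m+2}$ has Hausdorff and packing dimension $1/4$. Any bi-Lipschitz chart $g$ has $\Delta(g)\le b^{m+1}$ for some $m\ge13$. By Theorem~\ref{thm:lower}, the set then contains a point with $\dimfs^g(x)>1/4$.
\end{proof}

Finite-state dimension thus provides universal sets for bi-Lipschitz embedding.

\begin{corollary}\label{cor:universal}
Let $0<s\le1$. The set $U_s=\{y:\dimfs^b(y)<s\}$ has Hausdorff dimension $s$. Every $A\subseteq[0,1)$ with $\dimh(A)<s$ is mapped into $U_s$ by a bi-Lipschitz chart, whose distortion is bounded in terms of $b$ and $s-\dimh(A)$ alone.
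\end{corollary}

\begin{proof}
The embedding comes from Theorem~\ref{thm:upper} and Observation~\ref{obs:tame}. It implies $\dimh(U_s)\ge s$, and Lemma~\ref{lem:easy} gives the reverse inequality.
\end{proof}

For $s=1$ this says that every $A\subseteq[0,1)$ with $\dimh(A)<1$ has a bi-Lipschitz image containing no $b$-normal number. Hochman and Shmerkin \cite[Section 1.3.1]{HoSh15} asked whether their theorems on normal numbers in fractals are stable under bi-Lipschitz maps. Corollary~\ref{cor:universal} rules this out for every such fractal of dimension less than 1.

\section{Conclusions and open questions}

On the unit interval, the oracle in the finite-state point-to-set principle can be taken to be an order-preserving change of coordinates whose distortion grows arbitrarily slowly with the scale. Bounded distortion leaves an error, and Theorem~\ref{thm:sharp} determines its leading term. We do not know whether the $\log\log\log D$ in the lower bound can be removed.

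Lemma~\ref{lem:split} depends on the order of the line, and our proof does not extend to higher dimensions.

\begin{open}
Let $d\ge2$, and read the base-$b$ expansions of the $d$ coordinates in parallel. Does Corollary~\ref{cor:inf} hold for subsets of $[0,1)^d$ and bi-Lipschitz homeomorphisms of the cube, with finite-state dimension normalized to lie in $[0,d]$?
\end{open}

\begin{thebibliography}{99}

\bibitem{AHLM07} K.~B. Athreya, J.~M. Hitchcock, J.~H. Lutz, and E.~Mayordomo. Effective strong dimension in algorithmic information and computational complexity. \emph{SIAM Journal on Computing}, 37:671--705, 2007.

\bibitem{CGMTV} W.~Calvert, E.~Grunner, E.~Mayordomo, D.~Turetsky, and J.~D. Villano. Normality, relativization, and randomness. arXiv:2312.10204, 2023.

\bibitem{Cut95} C.~D. Cutler. Strong and weak duality principles for fractal dimension in Euclidean space. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 118:393--410, 1995.

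\bibitem{FSD} J.~J. Dai, J.~I. Lathrop, J.~H. Lutz, and E.~Mayordomo. Finite-state dimension. \emph{Theoretical Computer Science}, 310:1--33, 2004.

\bibitem{DoMo06} D.~Doty and P.~Moser. Finite-state dimension and lossy decompressors. arXiv:cs/0609096, 2006.

\bibitem{Fal14} K.~Falconer. \emph{Fractal Geometry: Mathematical Foundations and Applications}. Wiley, third edition, 2014.

\bibitem{GiMo59} E.~N. Gilbert and E.~F. Moore. Variable-length binary encodings. \emph{Bell System Technical Journal}, 38:933--967, 1959.

\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, second edition, 1952.

\bibitem{HoSh15} M.~Hochman and P.~Shmerkin. Equidistribution from fractal measures. \emph{Inventiones Mathematicae}, 202:427--479, 2015. arXiv:1302.5792.

\bibitem{LuLu18} J.~H. Lutz and N.~Lutz. Algorithmic information, plane Kakeya sets, and conditional dimension. \emph{ACM Transactions on Computation Theory}, 10, Article 7, 2018.

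\bibitem{LLM23} J.~H. Lutz, N.~Lutz, and E.~Mayordomo. Extending the reach of the point-to-set principle. \emph{Information and Computation}, 294:105078, 2023.

\bibitem{MaSa09} P.~Mattila and P.~Saaranen. Ahlfors--David regular sets and bilipschitz maps. \emph{Annales Academiae Scientiarum Fennicae Mathematica}, 34:487--502, 2009.

\bibitem{May22} E.~Mayordomo. A point to set principle for finite-state dimension. arXiv:2208.00157, 2022.

\bibitem{Meh75} K.~Mehlhorn. Nearly optimal binary search trees. \emph{Acta Informatica}, 5:287--295, 1975.

\bibitem{Miy26} K.~Miyabe. Ball codes: A coding characterization of Hausdorff and packing dimensions. arXiv:2608.29561, 2026.

\bibitem{Pul26} S.~Pulari. On normality and equidistribution for separator enumerators. arXiv:2602.01199, 2026.

\bibitem{Rya86} B.~Ya. Ryabko. Noiseless coding of combinatorial sources, Hausdorff dimension, and Kolmogorov complexity. \emph{Problems of Information Transmission}, 22:170--179, 1986.

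\bibitem{Wal49} D.~D. Wall. \emph{Normal Numbers}. PhD thesis, University of California, Berkeley, 1949.

\end{thebibliography}

\end{document}
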